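# On Sampling Patterns for Robust Low-Rank Matrix Completion When the Noise Depends on the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic rank-$r$ matrix can be recovered despite $s$ corrupted samples if the sampling pattern tolerates $s+1$ erasures and the errors are generic, or if it tolerates $2s$ erasures and the errors are arbitrary. We ask what the noise must know about the matrix in order to cost more than $s+1$. We show that $s+1$ erasures suffice whenever the error values depend on at most $r$ entries. If they depend on $\rho\ge1$ of the $r$ rank-one factors, the exact cost is $\max\{s+1,\,2s-r+\rho\}$. Errors that depend on the entry they corrupt, such as sign flips and clipping, cost the same as $\rho=1$. For patterns that tolerate $s$ erasures at rank $r+1$ we give necessary and sufficient conditions. Noise that knows $\rho$ factors is correctable exactly when the pattern tolerates $2s$ erasures at rank $\rho$. Piecewise analytic entrywise noise is correctable exactly when the pattern is $(2s+1)$-edge-connected.

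## I. Introduction

Robust matrix completion asks for a low-rank matrix given some of its entries, a few of which are wrong. Efficient algorithms are known under incoherence and random sampling [2], [3]. Here the pattern is deterministic, the matrix is generic, and the question is whether the data determine it.

Noiseless patterns are studied in [4]–[7]. Ashraphijuo, Aggarwal and Wang [1] showed that $s$ errors with *generic* values can be corrected if the uniqueness condition of [4] survives any $s+1$ erasures. For arbitrary errors, the usual minimum-distance argument needs $2s$ erasures; see [8] for nonlinear measurements.

Many gross errors are neither generic nor arbitrary. A constant offset, a flipped sign and a clipped reading all have special values, yet each is produced with little knowledge of the matrix. We therefore ask how the required redundancy depends on what the noise knows. In a linear model this question is empty, since half of a low-weight codeword is a fixed error that confuses the decoder. For low-rank matrices we obtain the following exact values, even when the error *positions* are chosen with full knowledge of the matrix.

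| The error values may depend on | Erasures to be tolerated | Samples per column |
|---|---|---|
| nothing, or any $r$ entries | $s+1$ | $r+s+1$ |
| each on the entry it corrupts | $\max\{s+1,\,2s-r+1\}$ | $\max\{r+s+1,\,2s+1\}$ |
| $\rho$ factors, $1\le\rho\le r$ | $\max\{s+1,\,2s-r+\rho\}$ | $\max\{r+s+1,\,2s+\rho\}$ |

The first line removes the genericity of the noise from [1, Theorem 2]. The last line says that each factor hidden from the noise saves one erasure, until the cost reaches $s+1$. Under a mild redundancy assumption we also characterize the correcting patterns individually, and we show that reading $t$ entries is worth no more than knowing $O(t/r)$ factors. To our knowledge, deterministic conditions of this kind were available only for generic and for arbitrary errors.

Two ideas from coding theory motivate the question. Nonlinear codes can detect offsets chosen without sight of the codeword [9], and adversaries with a limited view can be as weak as blind ones [10]. Those results use specially designed or random codes over finite alphabets, whereas our code is fixed by the pattern. The stress matrices we use come from [5], [6].

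Section II sets up the model. Section III proves the values in the table. Section IV gives the necessary and sufficient conditions, Section V treats noise that reads many entries, and Section VI concludes.

## II. Model and Notations

Fix $s\ge1$ and $1\le r<\min\{d,N\}$. The data matrix is $X=UV^\top$, where $U\in\mathbb R^{d\times r}$ and $V\in\mathbb R^{N\times r}$ have independent standard Gaussian entries. Only the null sets of this law matter. Let $\mathcal U,\mathcal V$ be the complex column spaces of $U,V$. For $0\le\rho\le r$ put $q=r-\rho$, split $U=[U_1,U_2]$ and $V=[V_1,V_2]$ after $\rho$ columns, and set $X_i=U_iV_i^\top$.

Let $\mathcal M_r$ be the variety of complex $d\times N$ matrices of rank at most $r$. A point of it is *generic* if it lies on no proper subvariety defined over $\mathbb Q$. The tangent space at $X$ is $\mathcal T_X=\{AV^\top+UB^\top\}$. For a set $\Gamma$ of positions, $A_\Gamma$ is the restriction of $A$ to $\Gamma$. The Zariski closure of $\{A_\Gamma:A\in\mathcal M_r\}$ is an irreducible cone $\mathcal P_r(\Gamma)$.

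**Definition 1.** A pattern $\Gamma$ is

- *$r$-finite* if $D\mapsto D_\Gamma$ is injective on $\mathcal T_X$ for generic $X$, equivalently if $\dim\mathcal P_r(\Gamma)=\dim\mathcal M_r$;
- *$r$-unique* if almost every $X$ is the only real matrix of rank at most $r$ with entries $X_\Gamma$ (this implies $r$-finite);
- *redundant* if it is $r$-finite and remains so after any one position is deleted.

It *tolerates $k$ erasures at rank $r$* if it remains $r$-unique after any $k$ or fewer positions are deleted.

The noise is generated in two steps. First a real random matrix $E$ of error values is drawn. Then a subset $S$ of the sampling pattern $\Omega$, with $|S|\le s$, is chosen with full knowledge of $U,V,E$. Let $W$ equal $E$ on $S$ and zero elsewhere. We observe $Y=(X+W)_\Omega$.

**Definition 2.** The noise is

- *$t$-read* if $E$ is conditionally independent of $X$ given $X_R$, for some fixed set $R$ of at most $t$ positions, observed or not;
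- *$\rho$-factor* if $E$ is conditionally independent of $(U,V)$ given $(U_1,V_1)$;
- *entrywise* if $E_p=\varphi_p(X_p,\xi)$ at each position $p$, with $\varphi_p$ Borel and $\xi$ independent of $X$.

The pattern $\Omega$ *corrects* a class of noises if a single measurable decoder maps $Y$ to $X$ almost surely for every noise in the class.

A *rival* is a real matrix $X'$ of rank at most $r$ that agrees with $Y$ outside a set $S'$ with $|S'|\le s$. With $\Gamma=\Omega\setminus S'$ and $w=W_\Gamma$, it satisfies
$$X'_\Gamma=X_\Gamma+w. \tag{1}$$
There are finitely many pairs $(S,S')$, so we may fix them when proving almost sure statements.

**Stresses.** A *stress* of a pair $(U,V)$ on $\Gamma$ is a complex matrix $\omega$ supported in $\Gamma$ with $U^\top\omega=0$ and $\omega V=0$. The stresses form the annihilator of $\{(AV^\top+UB^\top)_\Gamma\}$ under the pairing $\sum_p\omega_pD_p$. The dimension of the stress space is smallest at generic pairs.

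**Hidden directions.** Suppose $X$ is a rational function over $\mathbb Q$ of real coordinates $(y,z)$ with a joint density, and $E$ is conditionally independent of $z$ given $y$. Put $K=\mathbb Q(y,E)$, so that $w\in K^\Gamma$. Given $(y,E)$, the vector $z$ has a density and $K$ is countable. Hence $z$ is almost surely algebraically independent over $K$.

We may then prescribe $\delta z$ freely for a derivation $\delta$ of $\mathbb C$ over $K$. We call the resulting matrices $\delta X$ *hidden directions*. Applying $\delta$ to (1) gives
$$(\delta X')_\Gamma=(\delta X)_\Gamma. \tag{2}$$
If $X'=U'V'^\top$, then $\delta X'=(\delta U')V'^\top+U'(\delta V')^\top$. So **every stress of $(U',V')$ on $\Gamma$ annihilates every hidden direction.** We also use the fact that a number killed by all derivations of $\mathbb C$ over a subfield is algebraic over that subfield.

For $\rho$-factor noise we take $y=(U_1,V_1)$ and $z=(U_2,V_2)$. The hidden directions form $\mathcal T_{X_2}$.

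For noise that reads $R$, call $R$ *free at rank $r$* if, for generic $U,V$, no nonzero $\eta$ supported in $R$ has $U^\top\eta V=0$. Write $X=\hat UC\hat V^\top$, where $\hat U,\hat V$ have identity top blocks. If $R$ is free, the linear map $C\mapsto X_R$ is onto, so $y=X_R$ can replace $|R|$ entries of $C$ as coordinates. Let $z$ consist of the other entries of $C$ and the non-constant entries of $\hat U,\hat V$. Then $(\mathcal U,\mathcal V)$ is generic over $K$, and the hidden directions are the $D\in\mathcal T_X$ with $D_R=0$.

## III. Sampling Conditions for Arbitrary Patterns

We begin by showing that a redundant pattern has no translation symmetry.

**Lemma 1.** Let $\Gamma$ be redundant and $w\in\mathbb C^\Gamma$. If $w\in(\mathcal T_X)_\Gamma$ for all $X$ in a nonempty Zariski open subset of $\mathcal M_r$, then $w=0$. In particular, $\mathcal P_r(\Gamma)+w\subseteq\mathcal P_r(\Gamma)$ implies $w=0$.

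*Proof.* Take a generic $X$ in the open set and a stress $\omega$ of it. The matrix $(a_ib_j\omega_{ij})$ is a stress of $(X_{ij}/(a_ib_j))$. Hence $\sum a_ib_j\omega_{ij}w_{ij}=0$ for general $a,b$, and every product $\omega_{ij}w_{ij}$ vanishes.

For each $p\in\Gamma$ some stress has $\omega_p\neq0$. Otherwise the unit vector at $p$ would lie in $(\mathcal T_X)_\Gamma$, and $\Gamma\setminus\{p\}$ would not be $r$-finite. So $w=0$.

If translation by $w$ preserves $\mathcal P_r(\Gamma)$, then the line through each of its points in direction $w$ lies in it. Thus $w$ is tangent at general points, and the first statement applies. ∎

The next lemma shows that $r$ entries tell the noise nothing useful. It places no bound on the support of $w$ and no genericity assumption on $X'$.

**Lemma 2.** Let $\Gamma$ be redundant and let the noise be $r$-read. Almost surely, (1) with $X'\in\mathcal M_r$ and $w\in K^\Gamma$ forces $w=0$.

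*Proof.* Any $r$ rows of $U$, and any $r$ rows of $V$, are independent. Since $|R|\le r$, it follows that $R$ is free.

*Choice of $X'$.* Put $n=r(d+N)$ and $m=\dim\mathcal P_r(\Gamma)$. The transcendence degree of $X$ is $\dim\mathcal M_r-|R|$ over $K$, and $\dim\mathcal M_r-m$ over $\mathbb Q(X_\Gamma)$. So $X_\Gamma+w$ has transcendence degree at least $m-r$ over $K$, and hence over $\mathbb Q$.

The complex pairs $(U',V')$ with $(U'V'^\top)_\Gamma=X_\Gamma+w$ form a nonempty fibre, which has dimension at least $n-m$. We may therefore choose such a pair with transcendence degree at least $n-r$ over $\mathbb Q$.

This pair has no nonzero stress on $R$. Indeed, a fixed nonzero $\eta$ imposes at least $2r$ linear conditions through $U'^\top\eta=0$ and $\eta V'=0$, and $\eta$ has at most $r-1$ parameters up to scale. The pairs with a stress on $R$ thus form a $\mathbb Q$-variety of dimension at most $n-r-1$.

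*Comparison of stresses.* Let $\omega$ be a stress of $(U',V')$ on $\Gamma$. It annihilates $\{D\in\mathcal T_X:D_R=0\}$. So $\omega=\sigma+\eta$, where $U^\top\sigma=0$, $\sigma V=0$, and $\eta$ is supported in $R$. Consequently
$$U^\top\eta V'=0,\qquad U'^\top\eta V=0 .$$
The matrix $\eta V'$ has at most $r$ nonzero rows, so the first identity gives $\eta V'=0$. Likewise $U'^\top\eta=0$. Hence $\eta=0$.

Every stress of $(U',V')$ is therefore a stress of $(U,V)$. The latter space has the smallest possible dimension, so the two spaces are equal. They annihilate both $X_\Gamma$ and $X_\Gamma+w$, so $w\in(\mathcal T_X)_\Gamma$.

The space $\mathcal T_X$ depends only on $(\mathcal U,\mathcal V)$, which is generic over $K$. The inclusion thus holds on a Zariski open set, and Lemma 1 gives $w=0$. ∎

For factor noise we use the fact that one matrix $X$ has many splittings $X_1+X_2$. An undetectable error rule must work for all nearby splittings, and this forces a large family of alternative completions.

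**Lemma 3.** Let $\Gamma$ be redundant and let the noise be $\rho$-factor with $1\le\rho<r$. Almost surely, if (1) holds with $X'\in\mathcal M_r$ and a nonzero $w\in K^\Gamma$ supported in $S$, then
$$f:=\dim\mathcal P_r(\Gamma)-\dim\mathcal P_r(\Gamma\setminus S)\ \ge\ q+1 .$$

*Proof.* Suppose $f\le q$, and write $\mathcal P=\mathcal P_r(\Gamma)$. Since $X_2$ is generic over $K$, we have $(X_1+B)_\Gamma+w\in\mathcal P$ for all $B\in\mathcal M_q$. The pairs $(X_1,w)$ with this property, with $w\ne0$ supported in $S$, form a constructible set over $\mathbb Q$. It dominates $\mathcal M_\rho$ because $X_1$ is generic.

So there is a holomorphic, nowhere zero map $w:O\to\mathbb C^{S\cap\Gamma}$, on a connected open set $O$ of rank-$\rho$ matrices, such that
$$(A+B)_\Gamma+w(A)\in\mathcal P\qquad(A\in O,\ B\in\mathcal M_q). \tag{3}$$
Call any such map a *rule*. At a point $A=U_1V_1^\top$ of $O$ define the subspaces
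$$L(u)=\{dw_A(uc^\top V_1^\top):c\in\mathbb C^\rho\},\qquad L'(v)=\{dw_A(U_1cv^\top):c\in\mathbb C^\rho\}.$$

*Claim: for every rule, after shrinking $O$, one of $L,L'$ vanishes identically.*

Shrink $O$ so that $w$ is a submersion onto a connected manifold $\Delta$ of dimension $m$. For $A\in O$, let $a_j$ be the dimension of $\sum_{i\le j}(L(u_i)+L'(v_i))$ for general vectors $u_i,v_i$. All these subspaces together span the image of $dw_A$. If $a_{j+1}=a_j$, a single sum of $j$ terms contains every $L(u)$ and $L'(v)$. Hence $a_j$ increases strictly from $a_0=0$ until it reaches $m$.

Take $B=U_2V_2^\top$ general and put $X=A+B=UV^\top$. For $g\in GL_r$ near the identity let
$$A_g=U\,g\,\mathrm{diag}(I_\rho,0)\,g^{-1}V^\top .$$
Then $X-A_g\in\mathcal M_q$, so (3) gives $X_\Gamma+w(A_g)\in\mathcal P$. The derivatives of $A_g$ at the identity are all the matrices $U_2GV_1^\top-U_1G'V_2^\top$. So $g\mapsto w(A_g)$ has rank $a_q$ there.

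The points $X_\Gamma+w(A_g)$ lie in one fibre of $\mathcal P\to\mathcal P_r(\Gamma\setminus S)$, and for general $X$ this fibre has dimension $f$. After shrinking $O$ again, we get $a_q\le f\le q$ at every $A\in O$.

Suppose $a_q=m$ at some $A$. Then for all nearby $(A,B)$ the values $w(A_g)$ cover an open subset of $\Delta$. By the identity theorem, $X_\Gamma+\Delta\subseteq\mathcal P$ for a Zariski dense set of $X$. This contradicts Lemma 1.

Hence $0<a_1<\dots<a_q\le q$ and $a_q<m$, which gives $a_1=1<m$. If both $L$ and $L'$ were nonzero at $A$, then $L(u)$ and $L'(v)$ would be the same line for general independent $u,v$. That line would be constant, forcing $m=1$. So one of them vanishes at each $A$. The two vanishing loci are analytic subsets covering $O$, so one of them is all of $O$. This proves the claim.

By symmetry assume $L'\equiv0$. Then $w(U_1Z^\top)=w(A)$ for $Z$ near $V_1$. Therefore
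$$(U_1Z^\top+B)_\Gamma+w(A)\in\mathcal P$$
for these $Z$, and hence for all $Z$. Take $Z=V_1/\lambda$, replace $B$ by $B/\lambda$, and multiply by $\lambda$. This shows that (3) also holds with $\lambda w(A)$, for every $\lambda\ne0$.

In particular, $\tilde w(A)=A_{11}w(A)$ is a rule wherever the entry $A_{11}$ is nonzero. Since $dw_A(A)=0$, we have $d\tilde w_A(A)=\tilde w(A)\neq0$. The direction $A$ is a sum of matrices $uc^\top V_1^\top$, and also a sum of matrices $U_1cv^\top$. So for $\tilde w$ neither $L$ nor $L'$ vanishes at any point, contradicting the claim. ∎

The converse bounds come from two couplings. The *graph of $\Omega$* has all rows and columns as vertices and the positions of $\Omega$ as edges.

**Lemma 4.** (i) If $\Omega$ corrects $\rho$-factor noise with $\rho\ge1$, it tolerates $2s$ erasures at rank $\rho$.

(ii) If $\Omega$ corrects sign flips, that is $E=-2X$, its graph is $(2s+1)$-edge-connected.

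*Proof.* (i) Let $S,S'$ be disjoint sets of size at most $s$, and let $\Gamma=\Omega\setminus(S\cup S')$. Resample $(U_1,V_1)$ from its conditional law given $(X_1)_\Gamma$, obtaining $X_1'$. Put $X'=X_1'+X_2$.

Let $Y$ equal $X'$ on $S$ and $X$ on the rest of $\Omega$. Then $Y$ arises from $X$ by $\rho$-factor noise on $S$, and from $X'$ by $\rho$-factor noise on $S'$. A correct decoder forces $X_1'=X_1$ almost surely.

If $\Gamma$ were not $\rho$-finite, the conditional law of $X_1$ would have no atoms. So $\Gamma$ is $\rho$-finite. Every completion of a generic $X_1$ is then generic, and restriction to $\Gamma$ is a local diffeomorphism at each real completion. Each of these has positive conditional mass, so there is only one.

(ii) Suppose a cut has edge set $S\sqcup S'$ with $|S|,|S'|\le s$. Negate the rows and columns on one side of the cut. The resulting $X'\ne X$ has the law of $X$, and on $\Omega$ it differs from $X$ only by signs on the cut. Define $Y$ as before. ∎

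**Theorem 1 (Deterministic Unique Completion).** Let
$$k=\begin{cases}s+1&\text{for $r$-read noise},\\ \max\{s+1,\,2s-r+1\}&\text{for entrywise noise},\\ \max\{s+1,\,2s-r+\rho\}&\text{for $\rho$-factor noise, }1\le\rho\le r.\end{cases}$$
If $\Omega$ tolerates $k$ erasures at rank $r$, then almost surely $X$ is the only rival. In particular, $\Omega$ corrects the class.

Conversely, let $d,N\ge r+k$. No pattern with fewer than $r+k$ entries in some column corrects the class, and some such pattern tolerates $k-1$ erasures.

*Proof.* For $\rho=r$ we have $k=2s$, and a rival agrees with $X$ on $\Omega\setminus(S\cup S')$, so it equals $X$.

In the other cases, $\Gamma=\Omega\setminus S'$ tolerates $h=k-s\ge1$ erasures. It is thus redundant and $r$-unique, and it suffices to prove $w=0$.

- For $r$-read noise this is Lemma 2.
- For $\rho$-factor noise, deleting $h$ positions does not lower $\dim\mathcal P_r(\Gamma)$, and each further deletion lowers it by at most one. So $f\le\max\{0,s-h\}\le q$, and Lemma 3 applies.
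- For entrywise noise, suppose $w$ has $b\ge1$ nonzero entries. Delete $\min\{h,b\}-1$ of these positions from $\Gamma$. The pattern stays redundant, and the remaining support $R$ has $1\le|R|\le\max\{1,s-h+1\}\le r$. The values $E_R$ depend on $X$ only through $X_R$, which contradicts Lemma 2.

For the converse, let $\Omega_l$ contain every position outside the last column, and $l=r+k-1$ positions in the last column. After $k-1$ erasures, $r$ columns are still complete and every column has at least $r$ entries. So $\Omega_l$ tolerates $k-1$ erasures. A decoder for a subpattern would also serve for $\Omega_l$, so it remains to show that $\Omega_l$ has none.

Suppose $k=s+1$, so that $l=r+s$. Add independent Gaussian errors on an $s$-subset $S$ of the last column. This noise belongs to every class. Given $U$ and the other columns, the $l$ observations have a positive density, so the law of $Y$ has the same null sets for each $S$. The decoder would have to return the vector of $\mathcal U$ that interpolates the $r$ observations outside $S$, for every $S$ at once. These vectors are almost surely distinct.

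Suppose $k>s+1$. For entrywise noise, $l=2s$ and Lemma 4(ii) applies. For $\rho$-factor noise, $l=2s+\rho-1$. Then $2s$ erasures can leave a column with $\rho-1$ entries, and Lemma 4(i) applies. ∎

**Remark 1.** The number $r$ of reads cannot be raised in general. For $s=r+1$ and large $d,N$, the pattern $\Omega_{2s}$ tolerates $s+1$ erasures. Flipping $r+1$ signs in its last column defeats every decoder.

Random sampling attains the lower bound of $r+k$ entries per column.

**Theorem 2 (Probabilistic Unique Completion).** Let $k$ be as in Theorem 1, $g=r+k+1$, $0<\epsilon<1$ and $N\ge g\lceil d\log(gd/\epsilon)\rceil$. Observe each column on an independent, uniformly random set of $l\ge r+k$ rows. With probability at least $1-\epsilon$, the pattern corrects the corresponding class.

*Proof.* We adapt the argument of [4] to show that $\Omega$ tolerates $k$ erasures. Let $H_j$ be the space of vectors in $\mathcal U^\perp$ supported on the observed rows of column $j$.

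Fix $r$ sampled rows of a new column. Each of the $d-r$ choices of one more row gives a vector of $\mathcal U^\perp$, and these vectors form a basis. If the earlier spaces $H_j$ span a subspace of codimension $c$, the new column therefore lowers $c$ with probability at least $c/d$. The expected codimension shrinks by a factor $1-1/d$ per column. With probability at least $1-\epsilon$, each of $g$ disjoint groups of columns thus has $\sum H_j=\mathcal U^\perp$.

After $k$ erasures, $r+1$ groups are intact. The first $r$ of them form an $r$-finite pattern. To see this, specialize the rows of $V$ in group $i$ to the $i$th unit vector. A variation that fixes the observations must then move the $i$th column of $U$ within $\mathcal U$, so it is trivial.

These groups leave finitely many possible column spaces $\mathcal U'$. The columns of the last group are independent generic vectors of $\mathcal U$. They force $\mathcal U'$ and $\mathcal U$ to have the same restriction to each of their supports. So $\mathcal U'$ is orthogonal to their spaces $H_j$, and $\mathcal U'=\mathcal U$. Every column retains $r$ entries and is therefore determined. ∎

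## IV. Necessary and Sufficient Sampling Conditions

Theorem 1 gives the best bound in terms of erasures at rank $r$, but a particular pattern may do better. Exact conditions are available under the following assumption. It is the analogue of vertex-redundant rigidity, which Tanigawa [11] used to prove global rigidity.

**Definition 3.** $\Gamma$ is *line-redundant* if every row and column contains at least $r+1$ of its positions, and deleting any one row or column of the matrix leaves an $r$-finite pattern. $\Omega$ is *admissible* if $\Omega\setminus S'$ is line-redundant whenever $|S'|\le s$.

**Remark 2.** Every $(r+1)$-finite pattern is line-redundant, so a pattern that tolerates $s$ erasures at rank $r+1$ is admissible. The bound on each row and column is clear. For the second condition, take a generic $\tilde X$ of rank $r+1$. Let $\mathcal U$ be the part of its column space that vanishes in row $i$, and let $\mathcal V$ be a generic hyperplane of its row space. The rank-$r$ tangent space given by $(\mathcal U,\mathcal V)$ on the other rows, padded with a zero row, lies in $\mathcal T_{\tilde X}$. Restriction to $\Gamma$ is therefore injective on it. Columns are treated in the same way.

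From now on the decoder returns a *generic* rival. The proofs use only finitely many polynomial inequalities on $X'$, so this decoder can be taken semialgebraic.

**Lemma 5.** Let $\Gamma$ be line-redundant and $X$ generic. Then $\Gamma$ is redundant, and the following statements and their transposes hold.

(i) If $D\in\mathcal T_X$ and $D_\Gamma$ is supported in row $i$, then $D=e_iz^\top$ with $z\in\mathcal V$.

(ii) If $\omega z=0$ for every stress $\omega$ on $\Gamma$, then $z\in\mathcal V$.

*Proof.* In (i), $D$ vanishes outside row $i$ because the remaining pattern is $r$-finite. Since $e_i\notin\mathcal U$, tangency gives $z\in\mathcal V$. If $D_\Gamma$ is supported at a single position, then $z$ has $r$ zeros and vanishes. So $\Gamma$ is redundant.

In (ii), $(e_iz^\top)_\Gamma$ is annihilated by all stresses, so it lies in $(\mathcal T_X)_\Gamma$. By (i), $z$ agrees with some $z_i\in\mathcal V$ on the observed positions of row $i$. For a nonzero $a\in\mathcal U$, the matrix $\sum_ia_ie_i(z-z_i)^\top$ lies in $\mathcal T_X$ and vanishes on $\Gamma$. It is therefore zero, and $z=z_i$ for some $i$. ∎

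The next lemma says that the hidden part of the matrix cancels.

**Lemma 6.** Let $\Gamma$ be line-redundant and let the noise be $\rho$-factor with $0\le\rho<r$. Almost surely, every generic $X'$ satisfying (1) with $w\in K^\Gamma$ has $\operatorname{rank}(X'-X_2)\le\rho$.

*Proof.* Every stress $\omega$ of $X'$ annihilates $\mathcal T_{X_2}$, so $\omega V_2=0$ and $U_2^\top\omega=0$. Lemma 5(ii), applied at $X'$, gives $\mathcal T_{X_2}\subseteq\mathcal T_{X'}$.

For each derivation $\delta$ over $K$, the matrix $\delta X'-\delta X$ thus lies in $\mathcal T_{X'}$. By (2) it vanishes on $\Gamma$, so it is zero. Hence $X'-X$ is algebraic over $K$, and so is $A=X'-X_2$.

Since $X_2$ is generic over the algebraic closure of $K$,
$$r=\operatorname{rank}(A+X_2)=\min\{\operatorname{rank}A+q,\ d,\ N\}.$$
As $r<\min\{d,N\}$, we get $\operatorname{rank}A=\rho$. ∎

**Theorem 3 (Exact Condition for Factor Noise).** Let $1\le\rho\le r$. An admissible pattern corrects $\rho$-factor noise if and only if it tolerates $2s$ erasures at rank $\rho$.

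*Proof.* Necessity is Lemma 4(i), and the case $\rho=r$ is in Theorem 1. Let $\rho<r$ and let $X'$ be a generic rival. By Lemma 6, $X'-X_2$ is a real matrix of rank at most $\rho$. It agrees with $X_1$ on $\Omega\setminus(S\cup S')$, so it equals $X_1$. ∎

Call entrywise noise *piecewise analytic* if each map $x\mapsto\varphi_p(x,\xi)$ is real analytic outside a closed null set. This covers sign flips, unknown gains, clipping, quantization and stuck readings.

**Theorem 4 (Exact Condition for Entrywise Noise).** An admissible pattern corrects piecewise analytic entrywise noise if and only if its graph is $(2s+1)$-edge-connected.

*Proof.* Necessity is Lemma 4(ii). For sufficiency fix $\xi,S,S'$, and write $Y_p=\psi_p(X_p)$ on $\Gamma$. Suppose that a non-null set of matrices $X$ have a generic rival $X'\ne X$. By Lemma 6 with $\rho=0$ and $E=0$, almost all of them have $w\neq0$.

Choose a generic such $X^0$ at which all $\psi_p$ are analytic and whose neighbourhoods all meet this set in a non-null set. The condition $\psi(X_\Gamma)\in\mathcal P_r(\Gamma)$ is analytic, so it holds on a connected neighbourhood $O$ of $X^0$. Restriction to $\Gamma$ has a local analytic inverse at the generic rival of $X^0$. After shrinking $O$, we obtain an analytic map $\Phi:O\to\mathcal M_r$ with
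$$\Phi(X)_p=\psi_p(X_p)\qquad(p\in\Gamma).$$
We may assume that Lemma 5(i) holds at $X$ and at $X'=\Phi(X)$ for all $X\in O$, and that any $r$ rows of each of their factors are independent.

Fix $X\in O$ and let $\Psi=d\Phi_X$. On $\Gamma$ we have $\Psi(D)_p=\psi_p'(X_p)D_p$. By Lemma 5(i), $\Psi$ sends a tangent matrix supported in one row to a matrix supported in that row, whose row lies in $\mathcal V'$. The same holds for columns.

Now take $D=UCV^\top$. Each of its rows and columns, taken alone, is tangent. So $\Psi(D)_{ij}$ is a linear function of the $i$th row of $D$, and also a linear function of its $j$th column. As a function of $C$, it is therefore a multiple of $D_{ij}$. Thus $\Psi(D)=\alpha\circ D$, the entrywise product with a fixed $d\times N$ matrix $\alpha$ that equals $\psi'_p(X_p)$ on $\Gamma$.

Each row $\beta$ of $\alpha$ satisfies $\beta\circ\mathcal V\subseteq\mathcal V'$. Suppose a vector with this property has exactly $b$ nonzero entries, with $0<b<N$. Then $\beta\circ\mathcal V$ has dimension $\min\{b,r\}$. The vectors of $\mathcal V'$ with the same support form a space of smaller dimension, $\max\{0,r-N+b\}$, which is a contradiction.

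So every such vector is zero or has no zero entry, and these vectors form a space of dimension at most one. Hence $\alpha_{ij}=a_ib_j$. Moreover $\alpha=1$ on $\Omega\setminus(S\cup S')$, which is a connected spanning graph. It follows that $\alpha=1$ everywhere.

Thus $w=\psi(X_\Gamma)-X_\Gamma$ is constant on $O$. Since $O$ is Zariski dense, translation by $w$ preserves $\mathcal P_r(\Gamma)$. Lemma 1 gives $w=0$, a contradiction. ∎

## V. Sampling Conditions for Noise That Reads Many Entries

On admissible patterns the noise may read far more than $r$ entries. Free sets are the independent sets of the tensor matroid studied in [12]. We need the following sufficient condition for freeness.

**Lemma 7.** A set $R$ of at most $q^2$ positions, with at most $q/4$ in each row and column, is free at rank $q$.

*Proof.* Fix $\eta$ of rank $h\ge1$. After a change of bases, $U^\top\eta V=0$ becomes $A^\top B=0$ with $A,B\in\mathbb C^{h\times q}$. The solutions with $\operatorname{rank}A=a$ have codimension
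$$(h-a)(q-a)+aq=hq-a(h-a).$$
This is at least $hq/2$ when $h\le2q$, and at least $q^2$ when $h>2q$.

A matrix of rank $h$ is determined by $h$ suitable rows and $h$ suitable columns. So those supported in $R$ have at most $\min\{hq/2,q^2\}-1$ parameters up to scale. The union of their solution sets therefore has positive codimension. ∎

**Theorem 5 (Unique Completion Under Many Reads).** Let $\Omega$ be admissible and $1\le\rho\le r/2$. If $\Omega$ tolerates $2s$ erasures at rank $\rho$, then it corrects $t$-read noise for every
$$t\le(\rho+1)(r-\rho)/4 .$$

*Proof.* Let $I$ be the $\rho$ rows and $J$ the $\rho$ columns that contain the most positions of $R$. The part $R'$ of $R$ in the block $I^c\times J^c$ has at most $t/(\rho+1)\le q/4$ positions per line, and at most $q^2$ in total. By Lemma 7 it is free at rank $q$.

In this proof, let $X_1$ be the rank-$\rho$ matrix that agrees with $X$ on the rows $I$ and columns $J$. Then $X_2=X-X_1=U_2V_2^\top$ is the Schur complement. It has rank $q$ and is supported in the block.

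Let $y$ consist of the entries of $X$ in these rows and columns, together with $(X_2)_{R'}$. This determines $X_R$. Choose $z$ as in Section II, for $X_2$ and the free set $R'$. Then $(\mathcal U_2,\mathcal V_2)$ is generic over $K$. The hidden directions are the tangent vectors to $X_2$ within the block that vanish on $R'$. Let $X'$ be a generic rival.

*Step 1: $\mathcal V'$ is algebraic over $K(\mathcal V_2)$.* Let $\delta$ be a derivation over $K(\mathcal V_2)$. All rows of $\delta X$ lie in $\mathcal V_2$. So row $i$ of $\delta X$, taken alone, is a hidden direction $\delta_iX$.

By (2) and Lemma 5(i), the rows of $\delta_iX'$ lie in $\mathcal V'$. Since $\Gamma$ is $r$-finite, $\delta X'=\sum_i\delta_iX'$. All rows of $\delta X'$ thus lie in $\mathcal V'$, which means that $\delta$ kills the coordinates of $\mathcal V'$. This proves the step. It follows that $\mathcal U_2$ is generic over $\mathbb Q(\mathcal V')$.

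*Step 2: $\mathcal U_2\subseteq\mathcal U'$ and $\mathcal V_2\subseteq\mathcal V'$.* Let $\omega$ be a stress of $X'$ on $\Gamma$, and let $\omega^\circ$ be its part in the block. Since $\omega$ annihilates the hidden directions, $\omega^\circ=\sigma+\eta$, where $U_2^\top\sigma=0$, $\sigma V_2=0$, and $\eta$ is supported in $R'$.

Let the $q$ columns of $V_2'$ span the vectors of $\mathcal V'$ that vanish on $J$. Then $\omega^\circ V_2'=0$, so $U_2^\top\eta V_2'=0$. By Step 1, the column spaces of $U_2$ and $V_2'$ are jointly generic. Freeness gives $\eta=0$.

Hence $\omega V_2$ is supported in the $\rho$ rows $I$. It is annihilated by $U'^\top$, so it is zero. Similarly $U_2^\top\omega=0$. Now apply Lemma 5(ii) at $X'$.

*Step 3: $X'=X$.* By Step 2, every hidden direction lies in $\mathcal T_{X'}$. As in Lemma 6, $X'-X$ is then algebraic over $K$.

Split $X'=X_1'+X_2'$ along $I$ and $J$ in the same way as $X$. Then $X_1'$ is algebraic over $K$, and hence so is $X_2'-X_2$. The column space of $X_2'$ is the part of $\mathcal U'$ that vanishes on $I$, which is $\mathcal U_2$ by Step 2. So the columns of $X_2'-X_2$ lie in $\mathcal U_2$.

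This space is a proper subspace of $\mathbb C^{I^c}$, generic over $K$, so it contains no nonzero vector algebraic over $K$. Therefore $X_2'=X_2$. The real rank-$\rho$ matrices $X_1'$ and $X_1$ now agree on $\Omega\setminus(S\cup S')$, so they are almost surely equal. ∎

**Remark 3.** The order $\rho r$ in Theorem 5 is optimal. Take $s=r$, $2\le\rho\le r/2$, $l=2s+\rho-1$ and large $d,N$. The pattern $\Omega_l$ is admissible and tolerates $2s$ erasures at rank $\rho-1$, so it corrects noise that reads $\rho r/8$ entries.

Now let the noise read $\rho$ complete columns on the $l$ observed rows of the last column, which is fewer than $3\rho r$ entries. Some nonzero combination of these columns vanishes on $\rho-1$ of those rows. Adding it to the last column preserves null sets and the entries that were read, and it changes $2s$ observations by known amounts. Splitting these changes as in Lemma 4 defeats every decoder.

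## VI. Conclusions

The saving from $2s$ to $s+1$ erasures in [1] does not require generic error values. It holds as long as the noise knows little about the matrix. We determined the exact cost for noise that depends on $r$ entries, on the entry it corrupts, or on $\rho$ factors. For admissible patterns, correctability reduces to an erasure condition at rank $\rho$ for factor noise, and to edge connectivity for piecewise analytic entrywise noise.

These results concern identifiability, and we do not give an efficient decoder. We also leave open the best constant in Theorem 5, and whether a bound of order $\rho r$ on the number of reads holds under the hypothesis of Theorem 1 alone.

## References

[1] M. Ashraphijuo, V. Aggarwal, and X. Wang, "On deterministic sampling patterns for robust low-rank matrix completion," arXiv:1712.01628.

[2] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," arXiv:1104.0354.

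[3] Y. Cherapanamjeri, K. Gupta, and P. Jain, "Nearly-optimal robust matrix completion," arXiv:1606.07315.

[4] D. L. Pimentel-Alarcón, N. Boston, and R. D. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," arXiv:1503.02596.

[5] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

[6] F. J. Király, L. Theran, and R. Tomioka, "The algebraic combinatorial approach for low-rank matrix completion," arXiv:1211.4116.

[7] D. Garamvölgyi, B. Jackson, T. Jordán, and S. Villányi, "Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs," arXiv:2511.00298.

[8] W. Xu, M. Wang, J.-F. Cai, and A. Tang, "Sparse error correction from nonlinear measurements with applications in bad data detection for power networks," *IEEE Trans. Signal Process.*, vol. 61, 2013.

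[9] R. Cramer, Y. Dodis, S. Fehr, C. Padró, and D. Wichs, "Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors," *EUROCRYPT*, 2008.

[10] B. K. Dey, S. Jaggi, and M. Langberg, "Sufficiently myopic adversaries are blind," arXiv:1610.01287.

[11] S. Tanigawa, "Sufficient conditions for the global rigidity of graphs," *J. Combin. Theory Ser. B*, vol. 113, 2015.

[12] J. Brakensiek, M. Dhar, J. Gao, S. Gopi, and M. Larson, "Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes," arXiv:2405.00778.
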